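# Convergence of Collaborative Learning in Non-Terrestrial Networks: A One-Step Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the scheme of Cao, Lien, Liang, Niyato and Shen, a satellite and a ground terminal learn their policies on two time scales. Their main theorem states that the policies converge almost surely to optimal ones, and its proof invokes Borkar's two-time-scale theorem. We give a short, self-contained proof based on one scalar inequality. For deterministic policies, the Lipschitz property used in the original proof forces the two recursions to separate into contractions, so no differential equation, stability assumption or step-size ratio is needed. For randomized policies, the same inequality is applied to an explicit Lyapunov function, under two of the three original assumptions. The Lipschitz and noise properties, which the original paper asserts for every model, are hypotheses here. Examples show that they can fail, and that the unconditional statement is false.

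## I. Introduction

In a non-terrestrial network, a low-earth orbit satellite must steer its beam and reserve radio resources with little computing power. Cao *et al.* [1] move most of this work to the user equipment (UE). The UE revises its policy in every time slot, and the satellite responds by rollout once per control cycle.

Each agent thus changes the decision problem of the other, which makes convergence difficult to establish. The main result of [1], its Theorem 1, states that the two policies converge almost surely to the optimal pair. The argument writes the value updates as coupled recursions, asserts that their targets are Lipschitz and their weighted errors summable, and applies Borkar's theorem [2]. The dynamical work is left to that citation.

In this paper, we prove the result without any theorem of stochastic approximation. The contributions are the following.

- For deterministic policies, in which the recursions of [1] are written, we show that a continuous target is a contraction in the agent's own value and does not depend on the other value. Convergence then takes a few lines, and all three assumptions of [1, Lemma 2] are dropped.
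- For randomized policies, where the values can interact, we keep the two stability assumptions of that lemma and prove its third assumption, boundedness. The argument compares each iterate only with the next one. It needs no interpolated trajectory, tracking estimate, chain recurrence or smooth Lyapunov function.
- We show that the remaining hypotheses do not follow from the model and cannot simply be deleted. In particular, we do not prove an unconditional version of the theorem, since that version is false.

Section II reviews earlier proofs, and Section III fixes the model and the claim. Section IV states the results, Section V tests their conditions, and Section VI concludes. The main proofs are in the appendices.

## II. Related Work

The standard proofs compare the iterates with an ordinary differential equation (ODE). In [2], the iterates are interpolated and shown to track ODE solutions over time windows, after which a perturbation lemma for stable equilibria is applied. In [3], the theorem is derived from the chain transitivity of limit sets, due to Benaïm [4]. A criterion for boundedness is given in [5], Markovian noise is treated in [6], and the method is applied to hierarchical Q-learning in [7].

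Proofs that avoid tracking have used stronger hypotheses. In [8], a supermartingale argument is given under global exponential stability, with Lyapunov functions whose gradients are Lipschitz. In [9], mean-square bounds are obtained from smoothed norms when both the fast map and the reduced slow map are contractions. For a single contraction, separating the noise from the iterates is classical [10], and a one-step inequality for auxiliary iterates is used in [11]. These last arguments are the closest to our Appendix C.

Our tools are also classical. Lemma 1 and the Bellman estimate (9) are standard (see [12]), and adding the tail of the noise series is a form of the perturbed-state method [13]. The segment argument in Lemma 2 is the usual Lipschitz bound for piecewise affine maps [14]. The function in Lemma 3 is a building block of Yoshizawa's converse Lyapunov theorem [15], and converse Lyapunov functions were already used for stochastic recursions in [16]. What we add is the observation that the recursions of [1] separate, together with a direct combination of these tools that replaces the tracking argument.

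## III. System Model and Problem Formulation

### A. System Model

The satellite is the higher tier $H$, and the UE is the lower tier $L$. As in the analysis of [1], the state and action spaces are finite. All norms are maximum norms, and $t_+=\max\{t,0\}$.

A policy pair $\pi=(\pi_H,\pi_L)$ gives tier $j$ a reward vector $r_j^\pi$ with $\|r_j^\pi\|\le R$, and a stochastic matrix $P_j^\pi$. For randomized policies, these depend continuously on the action probabilities. Let $\gamma=\max\{\gamma_H,\gamma_L\}<1$ be the larger discount factor. The Bellman backup of a pair of value vectors $z=(x,y)$ is

$$B^\pi z=\big(r_H^\pi+\gamma_HP_H^\pi x,\;\; r_L^\pi+\gamma_LP_L^\pi y\big).\tag{1}$$

It is a $\gamma$-contraction. Its fixed point $V^\pi=(V_H^\pi,V_L^\pi)$ is the value of $\pi$, and is continuous in $\pi$.

### B. Two-Time-Scale Updating Rules

The recursions of [1, Proposition 2] for $z_n=(x_n,y_n)$ are

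$$\begin{aligned}
x_{n+1}&=x_n+a_n\big(G_H(z_n)-x_n+\beta_H^{n+1}\big),\\
y_{n+1}&=y_n+b_n\big(G_L(z_n)-y_n+\beta_L^{n+1}\big),
\end{aligned}\tag{2}$$

where $\beta_H^{n+1}$ and $\beta_L^{n+1}$ are errors. The target $G=(G_H,G_L)$ is the backup under the newly chosen policies. That is, for every $z$,

$$G(z)=B^\pi z\ \text{ for some pair }\pi,\qquad\text{and}\qquad G(z_n)=B^{\pi^{n+1}}z_n.\tag{3}$$

The satellite's policy maximizes its own backup, given the UE's policy. The UE's rule is otherwise unrestricted.

### C. Problem Formulation

Call a positive sequence *admissible* if it tends to zero and has infinite sum. We use three conditions.

- **C1:** The step sizes $(a_n)$ and $(b_n)$ are admissible.
- **C2:** The series $\sum_n a_n\beta_H^{n+1}$ and $\sum_n b_n\beta_L^{n+1}$ converge almost surely.
- **C3:** The target $G$ is Lipschitz.

C1 is weaker than the step-size conditions of [1]. C2 holds for bounded martingale differences and square-summable steps, because an $L^2$-bounded martingale converges almost surely. C2 and C3 are the properties asserted in [1, Proposition 3] in order to apply [2]. Section V shows that they must be treated as hypotheses.

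In the proof in [1], the optimal value is the equilibrium of the recursions, and policies converge when their values do. We keep these meanings.

**Definition 1.** If $G$ has a unique fixed point $z^*=(x^*,y^*)$, a pair $\pi$ is *optimal* when $V^\pi=z^*$.

The estimate $z_n$ and the true value $V^{\pi^n}$ are identified in [1]. We distinguish them and prove that both converge:

$$z_n\to z^*\quad\text{and}\quad V^{\pi^n}\to z^*\qquad\text{almost surely.}\tag{4}$$

By continuity, (4) makes every limit point of $(\pi^n)$ optimal. If the optimal pair is unique, as the notation of [1] presumes, compactness gives $(\pi_H^n,\pi_L^n)\to(\pi_H^*,\pi_L^*)$. This is the statement of [1, Theorem 1].

## IV. Convergence Analysis

Both cases rest on the following inequality.

**Lemma 1.** *Let $(c_n)$ be admissible, and let $d_n\ge0$ and $\eta\ge0$. If*

$$d_{n+1}\le(1-c_n)d_n+c_n\eta+o(c_n),$$

*then $\limsup_n d_n\le\eta$.*

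*Proof.* See Appendix A. ∎

### A. Deterministic Policies

There are finitely many deterministic pairs, and under each of them an agent's backup involves only its own value. A continuous target inherits this property.

**Lemma 2.** *If the policies in (3) are deterministic and $G$ is continuous, then for all $z=(x,y)$ and $z'=(x',y')$,*

$$\|G_H(z)-G_H(z')\|\le\gamma\|x-x'\|,\qquad \|G_L(z)-G_L(z')\|\le\gamma\|y-y'\|.$$

*Proof.* See Appendix B. ∎

The two recursions can therefore be treated separately, whatever their relative speed.

**Theorem 1.** *Suppose that the policies are deterministic and that C1–C3 hold. Then $G$ has a unique fixed point and (4) holds. Moreover, almost surely $\pi^n$ is optimal for all large $n$.*

*Proof.* See Appendix C. ∎

The proof also tolerates errors that do not average out. Let $\Delta$ be the least nonzero value of $\|V^\pi-z^*\|$ over deterministic pairs, with $\Delta=\infty$ if there is none.

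**Corollary 1.** *In Theorem 1, let each error instead be the sum of a term satisfying C2 and a bias of norm at most $\eta$. If $2\gamma\eta<(1-\gamma)^2\Delta$, then almost surely $\pi^n$ is still optimal for all large $n$.*

*Proof.* In Appendix C, form the tails from the terms satisfying C2. The right side of (8) gains $a_n\eta$, so Lemma 1 gives $\limsup\|z_n-z^*\|\le\eta/(1-\gamma)$. By (7) and (9), $\limsup\|V^{\pi^n}-z^*\|\le2\gamma\eta/(1-\gamma)^2<\Delta$. ∎

The error $\beta_H$ defined in [1] comes from truncating a return after $\bar n$ steps, so its norm is at most $\gamma_H^{\bar n}R/(1-\gamma_H)$. Corollary 1 covers it once $\bar n$ is large enough.

### B. Randomized Policies

Lemma 2 also shows that C3 is a strong condition for deterministic policies, since it excludes feedback between the two values. Randomized policies allow such feedback. For them we use the first two assumptions of [1, Lemma 2], on which Theorem 1 of [1] is based.

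- **Assumption 1:** For each $x$, the ODE $\dot y=G_L(x,y)-y$ has a globally asymptotically stable equilibrium $\lambda(x)$, and $\lambda$ is Lipschitz.
- **Assumption 2:** The ODE $\dot x=G_H(x,\lambda(x))-x$ has a globally asymptotically stable equilibrium $x^*$.

The distance to equilibrium need no longer decrease along solutions. The proof of the next lemma replaces it by a quantity that does.

**Lemma 3.** *Let $F:\mathbb R^d\to\mathbb R^d$ and $D:\mathbb R^d\to[0,\infty)$ be Lipschitz, and let $\Phi_t$ be the flow of $\dot w=F(w)$. Suppose that $D(\Phi_tw)\to0$ as $t\to\infty$, uniformly on bounded sets. If $(c_n)$ is admissible and a bounded sequence satisfies*

$$w_{n+1}=w_n+c_nF(w_n)+o(c_n),$$

*then $D(w_n)\to0$.*

*Proof.* See Appendix D. ∎

Applying this lemma once on each time scale gives the general result.

**Theorem 2.** *Suppose that C1–C3 and Assumptions 1 and 2 hold, and that $a_n/b_n\to0$. Then $z^*=(x^*,\lambda(x^*))$ is the unique fixed point of $G$, and (4) holds.*

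*Proof.* See Appendix E. ∎

Proposition 2 of [1] prints $a_n/b_n\to\infty$, whereas its step sizes and its proof have $a_n/b_n\to0$. Our argument is symmetric in the tiers, so exchanging their roles covers the printed order.

### C. Optimality of the Limit

The limit also satisfies the best-response equations that describe the optimal values in [1, Appendix E].

**Corollary 2.** *In either theorem, almost surely every limit point $\bar\pi$ of $(\pi^n)$ has $\bar\pi_H$ as a best response to $\bar\pi_L$. If the UE also maximizes its own backup, then $\bar\pi_L$ is a best response to $\bar\pi_H$.*

*Proof.* For any $\pi_H$, the satellite's backup of $x_n$ under $(\pi_H,\pi_L^{n+1})$ is at most $G_H(z_n)$ in each coordinate. Passing to the limit along a subsequence, its backup of $x^*$ under $(\pi_H,\bar\pi_L)$ is at most $x^*$. Iterating this monotone backup gives $V_H^{(\pi_H,\bar\pi_L)}\le x^*=V_H^{\bar\pi}$. The argument for the UE is the same. ∎

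## V. Evaluation of the Conditions

The only property of the radio rewards used in the convergence analysis of [1] is boundedness. We therefore test the conditions on the abstract model, with one state per tier.

*1) The Lipschitz condition.* Give each agent the actions $0$ and $1$, and let $\gamma_H=\gamma_L=1/2$. Both agents receive $0$ at $(0,0)$, $1$ at $(1,1)$, and $-2$ otherwise.

In [1, Section IV-B], the UE maximizes the sum of two terms: its own value after the satellite's response, and the satellite's value under the satellite's current policy. Start at $(0,0)$ with $z_0=(0,0)$, and let the UE predict the response exactly. Playing $1$ with probability $p$ makes this sum at most $2p-4p=-2p$, while $p=0$ makes it zero. Hence the UE keeps action $0$, and so does the satellite. Both errors vanish, and $z_n=(0,0)$ forever.

However, the pair $(1,1)$ has the larger value $(2,2)$ and is also left unchanged by these rules. No single pair is therefore the limit from every start, and the unconditional reading of [1, Theorem 1] is false. A target describing both runs has two fixed points, so for deterministic policies it violates C3 by Lemma 2.

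*2) The stability assumptions.* In the same game, let the UE play $1$ with probability $p=\min\{1,(x/2)_+\}$, and let the satellite respond optimally. Then

$$G(x,y)=(m+x/2,\;m+y/2),\qquad m=\max\{-2p,\,3p-2\}.\tag{5}$$

This target is Lipschitz and fixes both $(0,0)$ and $(2,2)$. Assumption 1 holds, but Assumption 2 fails. If $p$ is defined from $y$ instead of $x$, Assumption 1 fails. Thus, for randomized policies, these assumptions do not follow from C1–C3.

*3) The error condition.* Give each agent a single action with reward $1$. The truncation error of [1] is then the constant $\beta_H=-\gamma_H^{\bar n}/(1-\gamma_H)$. So C2 fails, and $x_n\to x^*-\gamma_H^{\bar n}/(1-\gamma_H)^2$.

This last model also explains why we do not claim the separate $O(n^{-1/2})$ rate of [1, Theorem 2]. With $\beta_L=0$, $y_0=0$ and $b_n=1/(n+1)$, recursion (2) gives

$$y^*-y_n=y^*\prod_{k=1}^n\Big(1-\frac{1-\gamma_L}{k}\Big).$$

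This is of order $n^{-(1-\gamma_L)}$, which decays more slowly than $n^{-1/2}$ when $\gamma_L>1/2$.

## VI. Conclusion

Under the Lipschitz and noise properties on which it relies, the convergence theorem of [1] reduces to one scalar inequality. For deterministic policies, the inequality applies directly to each agent's error. For randomized policies, under the original stability assumptions, it applies to one explicit function on each time scale. Whether a given neural-network implementation meets these conditions has to be checked separately.

## Appendix A: Proof of Lemma 1

Fix $\eta'>\eta$. For all $n$ from some $N$ on, we have $c_n\le1$ and $d_{n+1}-\eta'\le(1-c_n)(d_n-\eta')$. Since $1-c\le e^{-c}$,

$$d_n-\eta'\le(d_N-\eta')\prod_{k=N}^{n-1}(1-c_k)\longrightarrow0.$$

Now let $\eta'\downarrow\eta$. ∎

## Appendix B: Proof of Lemma 2

Fix a higher-tier state $s$, and put $\phi(t)=G_H\big((1-t)z+tz'\big)(s)$ for $0\le t\le1$. By (1) and (3), the graph of $\phi$ lies in a union of finitely many lines, one for each pair $\pi$. Their slopes are $\gamma_H\big(P_H^\pi(x'-x)\big)(s)$, which are at most $\gamma\|x-x'\|$ in absolute value.

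Cut $[0,1]$ at the finitely many points where distinct lines meet. Between consecutive cuts the lines are disjoint, so the continuous function $\phi$ stays on one of them. Summing over the pieces gives $|\phi(1)-\phi(0)|\le\gamma\|x-x'\|$. The proof for $G_L$ is the same. ∎

## Appendix C: Proof of Theorem 1

Fix a sample path on which both series in C2 converge, and add their tails to the iterates:

$$u_n=x_n+\sum_{k\ge n}a_k\beta_H^{k+1},\qquad v_n=y_n+\sum_{k\ge n}b_k\beta_L^{k+1}.$$

Then $u_n-x_n\to0$ and $u_{n+1}-u_n=a_n(G_H(z_n)-x_n)$, and likewise for $v_n$. Hence

$$\begin{aligned}
u_{n+1}&=(1-a_n)u_n+a_nG_H(z_n)+o(a_n),\\
v_{n+1}&=(1-b_n)v_n+b_nG_L(z_n)+o(b_n).
\end{aligned}\tag{6}$$

By Lemma 2 and Banach's fixed-point theorem, $G$ has a unique fixed point $z^*$, and

$$\|G_H(z_n)-x^*\|\le\gamma\|x_n-x^*\|,\qquad \|G_L(z_n)-y^*\|\le\gamma\|y_n-y^*\|.\tag{7}$$

Combining (6) and (7) with $u_n-x_n\to0$ gives

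$$\|u_{n+1}-x^*\|\le\big(1-(1-\gamma)a_n\big)\|u_n-x^*\|+o(a_n).\tag{8}$$

By Lemma 1, $u_n\to x^*$, and so $x_n\to x^*$. In the same way, $y_n\to y^*$.

For $\pi=\pi^{n+1}$, (3) gives $V^\pi-z^*=(B^\pi V^\pi-B^\pi z_n)+(G(z_n)-z^*)$. Since $B^\pi$ is a $\gamma$-contraction, the triangle inequality yields

$$(1-\gamma)\|V^{\pi^{n+1}}-z^*\|\le\gamma\|z_n-z^*\|+\|G(z_n)-z^*\|.\tag{9}$$

The right side tends to zero, which proves (4). Finally, $V^{\pi^n}$ takes only finitely many values, so it equals $z^*$ for all large $n$. ∎

## Appendix D: Proof of Lemma 3

Fix $\varepsilon>0$ and define

$$W(w)=\sup_{t\ge0}\;e^t\big(D(\Phi_tw)-\varepsilon\big)_+.$$

On a bounded set, all terms beyond some time $\tau$ vanish. By Gronwall's inequality, $\Phi_t$ is $e^{\ell t}$-Lipschitz, where $\ell$ is the Lipschitz constant of $F$. Hence $W$ is finite and Lipschitz on bounded sets. Shifting $t$ in the supremum shows that $W(\Phi_cw)\le e^{-c}W(w)$ for $c\ge0$.

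Since $(w_n)$ is bounded,

$$\Phi_{c_n}w_n=w_n+c_nF(w_n)+O(c_n^2)=w_{n+1}+o(c_n).$$

As $W(w_n)$ is bounded too, it follows that

$$W(w_{n+1})\le e^{-c_n}W(w_n)+o(c_n)=(1-c_n)W(w_n)+o(c_n).$$

Lemma 1 gives $W(w_n)\to0$. Since $D\le W+\varepsilon$ and $\varepsilon$ is arbitrary, $D(w_n)\to0$. ∎

## Appendix E: Proof of Theorem 2

By Assumptions 1 and 2, $(x,y)$ is fixed by $G$ exactly when $y=\lambda(x)$ and $x=x^*$. We reuse (6) and (9), whose derivations did not require deterministic policies.

A globally asymptotically stable equilibrium attracts each compact set uniformly. Indeed, by stability, solutions that enter a small enough open ball about it stay $\varepsilon$-close thereafter. Every solution enters this ball, nearby solutions lie in it at the same time, and finitely many such neighborhoods cover the compact set.

*Boundedness.* By (1) and (3), $\|G_H(z_n)\|\le R+\gamma\|x_n\|$. So (6) gives

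$$\|u_{n+1}\|\le\big(1-(1-\gamma)a_n\big)\|u_n\|+a_nR+o(a_n),$$

and likewise for $v_n$. By Lemma 1, $w_n=(u_n,v_n)$ is bounded. Since $w_n-z_n\to0$, C3 lets us replace $z_n$ by $w_n$ in (6).

*Fast scale.* Take $F(x,y)=(0,\,G_L(x,y)-y)$ and $D(x,y)=\|y-\lambda(x)\|$. To check the uniformity required in Lemma 3, fix $\bar x$ and $0<\varepsilon\le\rho$, and consider the bound

$$D\big(\Phi_t(x,\lambda(x)+q)\big)<\varepsilon\qquad\text{for all }\|q\|\le\rho.\tag{10}$$

By Assumption 1, there is $\tau>0$ such that (10) holds at $x=\bar x$ for all $t\ge\tau$. By continuity and compactness, it holds for all $t\in[\tau,2\tau]$ and all $x$ in a neighborhood of $\bar x$. The flow fixes $x$ and $\varepsilon\le\rho$, so restarting at times $\tau,2\tau,\dots$ extends (10) to all $t\ge\tau$ on that neighborhood. Finitely many such neighborhoods cover any bounded set of $x$, which proves the uniformity.

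Now $u_{n+1}-u_n=O(a_n)=o(b_n)$, so (6) reads $w_{n+1}=w_n+b_nF(w_n)+o(b_n)$. Lemma 3 gives $v_n-\lambda(u_n)\to0$.

*Slow scale.* By C3, the first line of (6) becomes

$$u_{n+1}=u_n+a_n\big(G_H(u_n,\lambda(u_n))-u_n\big)+o(a_n).$$

By Assumption 2, Lemma 3 applies with $D(x)=\|x-x^*\|$ and gives $u_n\to x^*$. Hence $v_n\to\lambda(x^*)$ and $z_n\to z^*$. Then (9) gives $V^{\pi^n}\to z^*$. ∎

## References

[1] Y. Cao, S.-Y. Lien, Y.-C. Liang, D. Niyato, and X. Shen, "Collaborative computing in non-terrestrial networks: A multi-time-scale deep reinforcement learning approach," *IEEE Trans. Wireless Commun.*, doi:10.1109/TWC.2023.3323554; arXiv:2402.04865.

[2] V. S. Borkar, "Stochastic approximation with two time scales," *Syst. Control Lett.*, vol. 29, no. 5, pp. 291–294, 1997.

[3] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge Univ. Press, 2008.

[4] M. Benaïm, "A dynamical system approach to stochastic approximations," *SIAM J. Control Optim.*, vol. 34, no. 2, pp. 437–472, 1996.

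[5] C. Lakshminarayanan and S. Bhatnagar, "A stability criterion for two timescale stochastic approximation schemes," *Automatica*, vol. 79, pp. 108–114, 2017.

[6] V. Mahadevan, C. Chen, S. D. Liu, and S. Zhang, "Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning," arXiv:2605.31172, 2026.

[7] M. Manenti and A. Iannelli, "Convergence and stability of Q-learning in hierarchical reinforcement learning," arXiv:2511.17351, 2025.

[8] M. Vidyasagar, "Convergence of two time-scale stochastic approximation: A martingale approach," arXiv:2603.14481, 2026.

[9] S. Chandak, S. U. Haque, and N. Bambos, "Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise," arXiv:2503.18391, 2025.

[10] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Mach. Learn.*, vol. 16, pp. 185–202, 1994.

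[11] S. Chandak, "Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach," arXiv:2607.17595, 2026.

[12] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[13] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[14] S. Scholtes, *Introduction to Piecewise Differentiable Equations*. Springer, 2012.

[15] T. Yoshizawa, *Stability Theory by Liapunov's Second Method*. Math. Soc. Japan, 1966.

[16] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Autom. Control*, vol. 22, no. 4, pp. 551–575, 1977.
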